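\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\def\1{\mathbf{1}}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\G{\mathcal{G}}
\def\R{\mathbb{R}}

\begin{document}

\title{A Communication Limit on\\ Accelerated Backpressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated Backpressure (ABP) routes $K$ flows by approximating a dual Newton step with local messages. We bound how fast any such method can be. Let $2\le K\le n$, fix $\alpha>0$, and allow $B\ge K$ bits per link per round. We construct networks with $\Theta(n)$ nodes, degree at most five, logarithmic diameter, quadratic objectives and a polynomially conditioned dual Hessian. On them, every randomized distributed algorithm needs
$\tilde\Omega(\min\{(nK)^{2/3}B^{-1/3},\,nK/B\})$
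rounds to approximate the Newton direction, even with relative error $1-n^{-\alpha}$. If linear link costs may depend on the flow, as many rounds are needed to remove an $n^{-\alpha}$ fraction of the error from a point where exact Newton's method would finish in one step. With logarithmic messages, a Newton direction for two flows therefore takes $\tilde\Omega(n^{2/3})$ rounds, against the known $n^{1/2+o(1)}$ for one flow. The bound is tight up to polylogarithmic factors when $B\ge\sqrt{nK}$, which covers the message size of ABP for $K\ge n^{1/3}$.
\end{abstract}

\section{Introduction}

This paper studies how quickly the nodes of a packet network can find good routes for several flows that compete for link capacity. A node sees its own traffic and its own links. Everything else has to be learned through messages from its neighbors.

The backpressure algorithm \cite{TE} and its soft variant \cite{soft} are first order methods on the dual of the routing problem, and they converge slowly. Zargham, Ribeiro and Jadbabaie \cite{ABP} proposed Accelerated Backpressure (ABP) as a remedy. They showed that the dual Hessian is a sparse matrix of $K\times K$ blocks, where $K$ is the number of flows. They approximated its inverse by the local series that Accelerated Dual Descent \cite{ADD} uses for a single flow. Their aim was the convergence speed of Newton's method without sending the Hessian to every node, and they left the analysis of rates open. Other distributed second order methods appear in \cite{LS,TBJ}.

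For a single flow the cost of a Newton step is well understood, because the Hessian is a graph Laplacian. With messages of $O(\log n)$ bits, Forster et al.\ \cite{FGLPSY} solve Laplacian systems on $n$ nodes and diameter $D$ in $n^{o(1)}(\sqrt n+D)$ rounds. They also show that $\tilde\Omega(\sqrt n+D)$ rounds are necessary, where a tilde hides polylogarithmic factors. Refinements for particular topologies are in \cite{ALHZG}. We know of no stronger published lower bound for the Newton step with several flows. In sequential computation there is evidence that several flows are harder. Two-commodity flow can express every linear program \cite{Itai,DKZ}, and Kyng and Zhang \cite{KZ} reduce general linear systems to two-commodity Laplacians. These reductions give no unconditional bound on running time.

We obtain such a bound in the distributed setting, and several ingredients come from earlier work. Encoding additions in coupled flows is the idea of \cite{Itai,KZ}. Our version performs $K-1$ additions with a constant number of nodes, and it produces Hessians that occur in ABP. Long paths shortcut by a tree are the standard hard topology \cite{PR,DS}, and hiding quadratically many bits behind the paths gives the exponent $2/3$ for replacement paths in \cite{Chang}. We also need a two-party bound for polynomially conditioned linear systems, a subject studied in \cite{TL,DKS,GLPSWY}. We prove the form we need from the Gap-Hamming theorem \cite{CR}, the concentration of random matrix eigenvalues \cite{OR}, and a rational function in the style of Newman \cite{Newman}. Spectral problems were reduced to linear systems in \cite{BHSW,DEM}, where the cost is the number of matrix--vector products.

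Section~\ref{prelim} recalls the dual problem and fixes the communication model. Section~\ref{hard} builds the networks, and Section~\ref{analysis} proves the lower bounds. Section~\ref{upper} compares them with what can be achieved.

Our main contribution is a worst case lower bound of order
\begin{equation}\label{Tstar}
T^\star=\frac{1}{\log^8 n}\min\Big\{\frac{(nK)^{2/3}}{B^{1/3}},\ \frac{nK}{B}\Big\}
\end{equation}
rounds, for $2\le K\le n$ flows, quadratic objectives and messages of $B\ge K$ bits. It holds for approximating the Newton direction when all flows have the same objective (Proposition~\ref{newton}). With flow-dependent linear costs it also holds for making progress toward the optimum from a nearby point, by any method (Proposition~\ref{progress}). Thus the Newton step is polynomially harder for two flows than for one. Moreover, with messages of the size used by ABP and $K\ge n^{1/3}$, broadcasting the whole problem is optimal on our networks up to polylogarithmic factors.

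\section{Preliminaries}\label{prelim}

Let $\G$ be a connected network of two-way links with capacities $C_{ij}=C_{ji}>0$. The flows $k\in\K=\{1,\dots,K\}$ have distinct destinations $o_k$ and arrival rates $a_i^k\ge0$. With the quadratic objective of \cite{ABP}, the routing problem is
\begin{equation}\label{primal}
\begin{aligned}
\max_{r\ge0}\ & \sum_{k,i,j}-\tfrac12(r_{ij}^k)^2+\beta_{ij}^kr_{ij}^k\\
\text{s.t. }& \sum_j (r_{ij}^k-r_{ji}^k)\ge a_i^k\quad (i\ne o_k),\\
&\sum_k r_{ij}^k\le C_{ij}.
\end{aligned}
\end{equation}
Flow $k$ is never sent out of $o_k$. A negative $\beta_{ij}^k$ is a linear cost for using the link.

\subsection{The dual Hessian}

Attach multipliers $\lambda_i^k$ to the conservation constraints, put $\lambda_{o_k}^k=0$, and let $h$ be the dual function. It is convex and differentiable. The Lagrangian is maximized by
\begin{equation}\label{water}
r_{ij}^k(\lambda)=[\lambda_i^k-\lambda_j^k+\beta_{ij}^k-\mu_{ij}]^+,
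\end{equation}
where $\mu_{ij}\ge0$ is the least value that respects the capacity. The gradient $g=\nabla h$ has entries
$g_i^k=\sum_j(r_{ij}^k-r_{ji}^k)-a_i^k$.
ABP evaluates it with the arrivals of the current slot in place of their means.

The \emph{active set} of $(i,j)$ is $\{k:r_{ij}^k>0\}$, and $(i,j)$ is \emph{saturated} if $\mu_{ij}>0$. For $\A\subseteq\K$, let $\1_\A\in\R^K$ be its indicator and let $I_\A=\mathrm{diag}(\1_\A)$. To a direction $(i,j)$ with active set $\A$ we associate the orthogonal projection
\begin{equation}\label{proj}
\Pi_{ij}=\begin{cases}I_\A&\text{if }\mu_{ij}=0,\\
I_\A-\1_\A\1_\A^T/|\A|&\text{if }\mu_{ij}>0.\end{cases}
\end{equation}
A perturbation $\delta$ of the multipliers consists of vectors $\delta_i\in\R^K$ with $\delta_{o_k}^k=0$. As long as the active sets and saturated directions stay the same, \eqref{water} shows that $r_{ij}$ changes by $\Pi_{ij}(\delta_i-\delta_j)$. In such a region $h$ is quadratic, and its Hessian $H$ satisfies
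\begin{equation}\label{hess}
\begin{aligned}
\delta^TH\delta&=\sum_{(i,j)}\|\Pi_{ij}(\delta_i-\delta_j)\|^2\\
&=\|r(\lambda+\delta)-r(\lambda)\|^2 .
\end{aligned}
\end{equation}
This is the block sparse matrix of \cite[Proposition 2]{ABP}. The \emph{Newton direction} is $d=-H^{-1}g$. Unmarked norms are Euclidean or spectral.

\subsection{Communication model}

Computation proceeds in synchronous rounds. In each round a node sends $B$ bits to each neighbor. All exchanged information counts, including the values of routing variables. The input of a node consists of its arrivals, the starting multipliers of itself and its neighbors, and the values $C$ and $\beta$ on its links. Nodes know the topology, share random coins, and have unlimited memory and computing power. Each node outputs its own coordinates of the answer.

At $\Theta(\log n)$ bits per number, backpressure uses $B=\Theta(K\log n)$. ABP exchanges $K\times K$ blocks and uses $B=\Theta(K^2\log n)$.

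\subsection{Two known results}

Let $\Delta$ be the Hamming distance of $x,y\in\{0,1\}^Q$. The pair is \emph{near} if $\Delta\le Q/2-\sqrt Q$ and \emph{far} if $\Delta\ge Q/2+\sqrt Q$.

\begin{fact}[Chakrabarti and Regev \cite{CR}]\label{ghd}
Suppose Alice holds $x$, Bob holds $y$, and they share random coins. To tell near from far with probability $2/3$, they must exchange $\Omega(Q)$ bits.
\end{fact}

A GOE matrix is a symmetric $m\times m$ matrix whose upper entries are independent centered Gaussians, of variance $1$ on the diagonal and $1/2$ off it. Its law is invariant under orthogonal conjugation.

\begin{fact}[{O'Rourke \cite[Theorem 5]{OR}}]\label{goe}
Let $\sigma_\ell$ be the $\ell$th smallest eigenvalue of a GOE matrix, where $\ell/m$ tends to a limit in $(0,1)$. Define $t$ by $\frac2\pi\int_{-1}^t\sqrt{1-u^2}\,du=\ell/m$. As $m\to\infty$,
\[
(\sigma_\ell-t\sqrt{2m})\Big(\frac{\log m}{2(1-t^2)m}\Big)^{-1/2}
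\]
converges in law to a standard Gaussian.
\end{fact}

\section{Hard Networks}\label{hard}

Throughout, $n$ is large, $2\le K\le n$ and $B\ge K$. Set
\begin{equation}\label{params}
p=\big\lceil\min\{(nKB)^{1/3},(nK)^{1/2}\}\big\rceil,\quad M=\Big\lceil \frac{nK}{p}\Big\rceil .
\end{equation}
Then $\max\{K,n^{1/3}\}\le p\le n$. Let $L=\lceil\gamma\log_2n\rceil$ and $\eta=2^{-L}$, where $\gamma$ is a large constant chosen last.

We write $X\lesssim Y$ if $X\le n^cY$ for all large $n$, with an \emph{absolute} constant $c$. In particular $c$ does not depend on $\gamma$. Hence a factor $\eta^{1/2}$ outweighs all hidden factors once $\gamma$ is large.

\subsection{From Hamming distance to a binary matrix}

\begin{proposition}\label{matrix}
There is $Q=\Omega(p^2/\log^7n)$ for which the following holds. Using shared coins and no communication, Alice and Bob can turn $x,y\in\{0,1\}^Q$ into $0/1$ matrices $F_A$ and $F_B$ of fixed shapes. The matrix $F=[F_A\ F_B]$ has $p$ rows and at most $p$ columns, and:
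\begin{enumerate}
\item[(i)] $\eta\|z\|\lesssim\|Fz\|$ for all $z$, whatever the inputs and coins;
\item[(ii)] for a near pair, with probability at least $0.95$, all $z$ satisfy $|z_1|\lesssim\|Fz\|$;
\item[(iii)] for a far pair, with probability at least $0.95$, some $z$ has $z_1=1$ and $\|Fz\|\lesssim\eta$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $m=\lfloor c_\gamma p/\log^3n\rfloor$ for a small constant $c_\gamma>0$, and let $\ell=\lceil3m/4\rceil$.

\emph{Step 1: the sign of one eigenvalue.}
By Fact~\ref{goe} there are $\theta=\Theta(\sqrt m)$ and $\varepsilon=\Theta(\sqrt{\log m}/m)$ such that a GOE matrix has $|\sigma_\ell/\theta-1|\le\varepsilon$ with probability at least $0.99$. Put $Q=\lfloor(4\varepsilon)^{-2}\rfloor$, which has the stated order. The players share independent GOE matrices $G_1,\dots,G_Q$ and form
\[
S_A=\frac1{8m}\Big(\frac{\sum_ix_iG_i}{\theta\sqrt{Q/2}}-I\Big),\qquad
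S_B=-\frac{\sum_iy_iG_i}{8m\theta\sqrt{Q/2}}.
\]
A GOE matrix has Frobenius norm at most $m$ with probability $1-o(1)$. So both matrices have norm at most $1/8$ with probability $1-o(1)$. A player whose matrix is larger replaces it by zero. Barring this event,
\[
S:=S_A+S_B=\frac1{8m}\Big(\sqrt{2\Delta/Q}\;\frac G\theta-I\Big)
\]
for a GOE matrix $G$, and $\|S\|\le1/4$. The factor $\sqrt{2\Delta/Q}$ is at most $1-4\varepsilon$ for a near pair and at least $1+3\varepsilon$ for a far pair. With probability $0.99-o(1)$ we therefore have
\begin{equation}\label{sign}
\begin{aligned}
\sigma_\ell(S)&<0&&\text{(near)},\\
\sigma_\ell(S)&\ge\varepsilon/(8m)\ge m^{-2}&&\text{(far)}.
\end{aligned}
\end{equation}

Let the columns of $V$ be the eigenvectors of $G$, in increasing order of eigenvalue and with random signs. Then $V$ is Haar distributed. Write $V_{[j]}$ for its leading $j\times j$ block. We claim that with probability $1-o(1)$,
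\begin{equation}\label{corner}
\|V_{[j]}^{-1}\|\le m^3\qquad\text{for } j=\ell-1,\ \ell.
\end{equation}
Indeed, $V_{[j]}$ has the law of $X_0(X^TX)^{-1/2}$, where $X$ is a standard Gaussian $m\times j$ matrix and $X_0$ is its top square block. With probability $1-o(1)$ we have $\|X\|\le\|X\|_F\le m$. The distance from a column of $X_0$ to the span of the others is the modulus of a standard Gaussian. So all these distances exceed $m^{-3/2}$ with probability at least $1-m^{-1/2}$. Their reciprocals are the row norms of $X_0^{-1}$, whence $\|X_0^{-1}\|\le m^2$. This proves \eqref{corner}. All the events so far hold together with probability at least $0.95$, and Step 2 assumes them when it treats near and far pairs.

\emph{Step 2: a linear system that detects the sign.}
Let $s_1,\dots,s_q$ list each of the numbers $2^{-2},2^{-3},\dots,2^{-\lceil2\log_2m\rceil}$ exactly $L$ times. The unknown is $\zeta=(\zeta_0,\dots,\zeta_q)$, with $\zeta_j\in\R^m$ and $\zeta_0$ supported on its first $\ell$ coordinates. Let $\zeta_*$ be the $\ell$th coordinate of $\zeta_0$. Define $E\zeta$ to consist of $\zeta_q/2$ and the vectors
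\begin{equation}\label{cayley}
(s_jI+S)\zeta_j-(s_jI-S)\zeta_{j-1},\qquad 1\le j\le q.
\end{equation}

Suppose the pair is near, and let $v$ be one of the first $\ell$ columns of $V$. Its eigenvalue $\sigma$ under $S$ is negative. Hence $|s_j+\sigma|\le s_j-\sigma$ and $s_j-\sigma\ge1/(2m^2)$, and \eqref{cayley} gives
\[
|v^T\zeta_{j-1}|\le|v^T\zeta_j|+2m^2\|E\zeta\|.
\]
Since $\|\zeta_q\|\le2\|E\zeta\|$, we get $|v^T\zeta_0|\lesssim\|E\zeta\|$ for each of these $\ell$ vectors. By \eqref{corner},
\begin{equation}\label{nearE}
|\zeta_*|\le\|\zeta_0\|\lesssim\|E\zeta\|\quad\text{for all }\zeta .
\end{equation}

Suppose the pair is far. By \eqref{corner} there is an admissible $\zeta_0$ with $\zeta_*=1$ and $\|\zeta_0\|\le1+m^3$ that is orthogonal to the first $\ell-1$ columns of $V$. It involves only eigenvalues $\sigma\in[m^{-2},1/4]$. Obtain $\zeta_j$ from $\zeta_{j-1}$ by multiplying each eigencomponent by $(s_j-\sigma)/(s_j+\sigma)$. Then \eqref{cayley} vanishes. Every factor has modulus at most $1$. For at least $L$ indices we have $s_j\le\sigma\le2s_j$, and there the modulus is at most $1/3$. So $\|\zeta_q\|\le\eta\|\zeta_0\|$, and
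\begin{equation}\label{farE}
\zeta_*=1,\qquad\|\zeta\|\lesssim1,\qquad\|E\zeta\|\lesssim\eta .
\end{equation}

\emph{Step 3: splitting and rounding.}
Write $E=E_A+E_B$, where $E_B$ collects the terms containing $S_B$. All entries of both matrices lie in $[-1/2,1/2]$. Round them toward zero to multiples of $\eta$, obtaining $\tilde E_A$ and $\tilde E_B$. Give Bob a second copy $\zeta'$ of the unknown, and put
\[
\hat F(\zeta,\zeta')=\big(\tilde E_A\zeta+\tilde E_B\zeta',\ \tfrac12(\zeta-\zeta'),\ \eta\zeta\big).
\]
The last two blocks give $\eta\|(\zeta,\zeta')\|\lesssim\|\hat F(\zeta,\zeta')\|$ in all cases. Since $\|E-\tilde E_A-\tilde E_B\|\lesssim\eta$, we also have
\[
\|E\zeta\|\lesssim\|\hat F(\zeta,\zeta')\|,\qquad
\|\hat F(\zeta,\zeta)\|\lesssim\|E\zeta\|+\eta\|\zeta\|.
\]
Together with \eqref{nearE} and \eqref{farE}, this proves (i)--(iii) for $\hat F$, with $\zeta_*$ listed as the first variable.

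\emph{Step 4: binary coefficients.}
For each scalar variable $u_0$ of $\hat F$, its owner adds variables $u_s,v_s,v_s'$ for $1\le s\le L$, and the rows
\[
u_s+v_s,\qquad u_s+v_s',\qquad u_{s-1}+v_s+v_s'.
\]
These rows vanish exactly when $u_s=-v_s=-v_s'=2^{-s}u_0$ for all $s$. If they are at most $\rho$ in modulus, then $|u_s-u_{s-1}/2|\le3\rho/2$, so each new variable is within $4\rho$ of its intended value.

Using binary expansions, replace each term of $\hat F$ by a sum of distinct $u_s$ or of distinct $v_s$, according to the sign of its coefficient. Call the resulting $0/1$ matrix $F$. The intended values give $\|Fz\|=\|\hat F(\zeta,\zeta')\|$. An arbitrary $z$ satisfies $\|\hat F(\zeta,\zeta')\|\lesssim\|Fz\|$ and $\|z\|\lesssim\|(\zeta,\zeta')\|+\|Fz\|$. Thus (i)--(iii) pass to $F$.

Each player knows the columns of his or her own variables. There are $O(mqL)=O(\gamma^2m\log^3n)$ rows and columns, which is at most $p$ when $c_\gamma$ is small. Pad with zero rows.
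\end{IEEEproof}

Proposition~\ref{matrix} hides a problem of about $p^2$ bits in $p$ equations. We next carry these equations on only about $p/K$ paths.

\subsection{From a binary matrix to a network}\label{network}

We build a graph whose links are labeled by projections. A label is either some $I_\A$ or
\[
J=I-\1\1^T/K,
\]
which by \eqref{proj} belongs to a saturated link shared by all flows. A \emph{constraint} $u\xrightarrow{\Pi}v$ is a path of two links from the tail $u$ through a new \emph{midpoint} to the head $v$. The first link has label $\Pi$ and the second has label $I$.

Divide the rows of $F$ into $P=\lceil p/(K-1)\rceil$ blocks of $K-1$ rows, padding with zeros. Let $\A_{ij}\subseteq\{1,\dots,K-1\}$ be the support of column $j$ within block $i$. The graph has four parts. The nodes named in the first three are called \emph{core} nodes.

\emph{Buses.} Column $j$ has nodes $b_{1j},\dots,b_{Pj}$, with constraints $b_{ij}\xrightarrow{I}b_{i-1,j}$ for $i\ge2$.

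\emph{Cells.} Block $i$ has a node $w_{i0}$. For each column $j$ it also has nodes $c_{ij}$ and $w_{ij}$, a constraint $c_{ij}\xrightarrow{I_{\{K\}}}b_{ij}$, and three \emph{cell constraints}
\begin{equation}\label{cell}
\begin{gathered}
c_{ij}\xrightarrow{J}w_{i,j-1},\qquad
w_{ij}\xrightarrow{I_{\A_{ij}}}c_{ij},\\
w_{ij}\xrightarrow{I_{\K\setminus\A_{ij}}}w_{i,j-1}.
\end{gathered}
\end{equation}

\emph{Long paths.} When $j$ is the first column of $F_B$, we add
$\pi_{iM}\xrightarrow{I}\cdots\xrightarrow{I}\pi_{i1}\xrightarrow{I}w_{i,j-1}$
and use $\pi_{iM}$ in place of $w_{i,j-1}$ in \eqref{cell}. The node $\pi_{is}$ has \emph{position} $s$. The nodes $w_{i0}$ and the nodes of Alice's columns have position $0$. The nodes of Bob's columns have position $M$.

\emph{Backbone.} Take a balanced binary tree with one leaf per core node, sorted by position, and label its links $I$. Each core node has a constraint to its leaf. The label is $J$ for the nodes $b_{1j}$, it is $I$ for the first and last $w$ node of each block, and it is $I_\emptyset=0$ otherwise. The destinations are $K$ fixed distinct leaves. A leaf inherits the position of its core node, an internal node that of its leftmost leaf, and a midpoint that of its tail.

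The resulting graph $\G$ does not depend on the entries of $F$. It has degree at most five and diameter $O(\log n)$. The number of core nodes lies between $PM\ge n$ and $P(3p+M+1)$. Since $P\le3p/K$ and $p^2\le4nK$, the total number of nodes is $\nu=\Theta(n)$, and $\nu\ge n\ge K$.

Define $H_F$ by letting $\delta^TH_F\delta$ be the sum of $\|\Pi(\delta_u-\delta_v)\|^2$ over all links $uv$, where $\Pi$ is the label. Let $e$ be the unit vector of flow $K$ at node $b_{11}$.

\begin{proposition}\label{gap}
The matrix $H_F$ is positive definite, with $\|H_F\|\le10$ and $\|H_F^{-1}\|\lesssim\eta^{-2}$. Let $R=e^TH_F^{-1}e$. On the events of Proposition~\ref{matrix}(ii) and (iii), respectively,
\begin{equation}\label{Rgap}
R\lesssim1\quad\text{(near)},\qquad R\gtrsim\eta^{-2}\quad\text{(far)}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The bound on $\|H_F\|$ follows from the degree. Given $z$, define a perturbation $\delta(z)$ that is zero on the backbone and takes the values
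\[
\begin{array}{ll}
z_j\1&\text{at }b_{ij},\\[2pt]
\sum_{j'\le j}z_{j'}\1_{\A_{ij'}}&\text{at }w_{ij},\\[2pt]
z_j\1+\sum_{j'<j}z_{j'}\1_{\A_{ij'}}&\text{at }c_{ij}.
\end{array}
\]
Let it be constant along each long path, and let each midpoint agree with its head. Because $J\1=0$ and $K\notin\A_{ij}$, every link contributes zero except those from the last $w$ node of each block toward its leaf. Therefore
\begin{equation}\label{ideal}
\delta(z)^TH_F\delta(z)=\|Fz\|^2,\qquad e^T\delta(z)=z_1 .
\end{equation}

Conversely, suppose $\delta^TH_F\delta\le1$, and put $z_j=\delta^K_{b_{1j}}$. The errors below are in the maximum norm. Each constraint has $\|\Pi(\delta_u-\delta_v)\|\le2$. For $\Pi=J$ this means that the entries of $\delta_u-\delta_v$ differ from one another by at most $4$.

The backbone contains every destination, so $\delta=O(n)$ there. It follows that $\delta_{b_{ij}}=z_j\1+O(n)$. The third constraint in \eqref{cell} always includes flow $K$, so $\delta^K=O(n)$ on all $w$ and $\pi$ nodes. The change of $\delta$ along a long path is also $O(n)$. The constraints from $c_{ij}$ to $b_{ij}$ and to $w_{i,j-1}$ now give $\delta_{c_{ij}}=\delta_{w_{i,j-1}}+z_j\1+O(n)$. The other two cell constraints then give
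\[
\delta_{w_{ij}}=\delta_{w_{i,j-1}}+z_j\1_{\A_{ij}}+O(n).
\]
Sum over the at most $n$ columns. Since $\delta=O(n)$ at both ends of each block,
\[
\|Fz\|_\infty=O(n^2),\qquad\|\delta-\delta(z)\|_\infty=O(n^2).
\]

Proposition~\ref{matrix}(i) yields $\|z\|\lesssim\eta^{-1}$, and so $\|\delta\|\lesssim\eta^{-1}$. This proves definiteness and the bound on the inverse. Finally,
\[
R=\max\{(e^T\delta)^2:\delta^TH_F\delta\le1\}.
\]
In the near case $|e^T\delta|=|z_1|\lesssim1$. In the far case apply \eqref{ideal} to the vector of Proposition~\ref{matrix}(iii).
\end{IEEEproof}

The saturated link in each cell does the arithmetic. Its single price $\mu$ shifts all $K$ flows by the same amount, and the set $\A_{ij}$ selects the flows that keep the shift.

\subsection{Capacities, costs and multipliers}

It remains to show that $H_F$ is the Hessian of a routing problem. Call an assignment of inputs to $\G$ \emph{local} if $\A_{ij}$ affects only the inputs of the nodes on the three constraints \eqref{cell}. These nodes have position $0$ for Alice's columns and position $M$ for Bob's.

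\begin{proposition}\label{realize}
There are two local assignments of polynomially bounded integers with the following properties.
\begin{enumerate}
\item[(a)] In the first, $\beta\equiv0$, and the Hessian equals $H_F$ near the given multipliers $\lambda\ge0$.
\item[(b)] In the second, $\beta\le0$, and the Hessian equals $H_F$ on the box $\|\lambda-\lambda^0\|_\infty\le1/8$, in which all free multipliers are positive. The routes $r(\lambda^0)$ have net outflows $\bar a_i^k\in\{1,2\}$ for $i\neq o_k$. All arrival vectors with entries at most $6$ are feasible.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) On the backbone let $\lambda_u^k$ be the tree distance from $u$ to $o_k$. At core nodes put $\lambda_u=(\nu+5)\1$. The first link of each constraint has capacity $2K$, and all other links have capacity $\nu^3$. A midpoint has multipliers $(\nu+5)\1-\omega$, where $\omega$ depends on the label.

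For the label $J$ take $\omega=4\cdot\1$. The forward direction is saturated with $\mu=2$ and all flows active. The reverse direction is idle.

For the label $I_\A$ take $\omega^k=1$ on $\A$ and $\omega^k=-1$ off $\A$, except that the least $k\notin\A$, if there is one, has $\omega^k=-(2K+2)$. The forward direction is unsaturated with active set $\A$. If $\A\ne\K$, the exceptional flow alone saturates the reverse direction, with $\mu=2$. By \eqref{proj} that direction contributes zero.

On every other link, each flow has a nonzero differential and is active in exactly one direction. The total traffic is below $\nu^3$, so the two directions together contribute $I$. All the relevant inequalities are strict, which proves (a).

(b) Fix a flow $k$. Direct the links of each constraint from tail to head, and direct the backbone toward $o_k$. Call a directed link \emph{open} if its label is $J$, or is $I_\A$ with $k\in\A$. Every node other than $o_k$ has one or two open outgoing links, and this number does not depend on $F$.

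The directed graph is acyclic. Define the rank of a backbone node as its tree distance to $o_k$. Give the other nodes integer ranks in $(\nu,2\nu]$, independent of $F$, that decrease along directed links.

Start one unit of flow $k$ on every open link, and forward it by the following rules.
\begin{itemize}
\item From $c_{ij}$, use the constraint labeled $J$.
\item From $w_{ij}$ with $j\ge1$, use whichever of its two outgoing cell constraints is open.
\item From any other node, use the unique open outgoing link.
\end{itemize}
All units reach $o_k$. The resulting flow $\bar r^k$ lies between $1$ and $2\nu$ on each open link, and its net outflows are in $\{1,2\}$. Exactly five units start on the six links of \eqref{cell}, whether or not $k\in\A_{ij}$. These units, and all that enter the cell at $w_{ij}$, leave it through the same node. So $\A_{ij}$ affects $\bar r$ only on those six links.

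Let $\lambda^0$ be $2\nu+1$ times the rank. Put $\mu_{uv}=1$ on links labeled $J$, and $\mu_{uv}=0$ otherwise. For an open link set
\[
\beta_{uv}^k=\bar r_{uv}^k+\mu_{uv}-(\lambda_u^{0,k}-\lambda_v^{0,k})\le0 .
\]
For all other directions and flows set $\beta_{uv}^k=-2\nu(2\nu+1)-1$. A link labeled $J$ has the same direction for all flows, and we give it capacity $\sum_k\bar r_{uv}^k$. All other links get capacity $\nu^3$. This assignment is local, and \eqref{water} gives $r(\lambda^0)=\bar r$.

Within the box, each differential moves by at most $1/4$, and so does each positive $\mu_{uv}$. Active rates stay at least $1/2$, inactive ones stay zero, and the saturated directions stay the same. Hence the Hessian is $H_F$.

Finally, the links of capacity $\nu^3$ connect all nodes. Indeed, each midpoint is joined to its head, each $b_{1j}$ is joined to $c_{1j}$, and every other core node is joined to its leaf by such links. A spanning tree of them carries any total demand up to $6\nu K\le\nu^3$.
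\end{IEEEproof}

\section{Round Complexity Analysis}\label{analysis}

We first show that the network cannot quickly tell near pairs from far pairs. The argument is the moving cut simulation of \cite{PR,DS}.

\begin{proposition}\label{simulate}
Let the inputs on $\G$ be obtained from $x,y$ by Proposition~\ref{matrix} and a local assignment. Suppose that after $T$ rounds each node decides whether to raise a flag. Suppose also that, for every near or far pair, with probability at least $2/3$ some flag is raised if and only if the pair is far. Then $T=\Omega(T^\star)$.
\end{proposition}

\begin{IEEEproof}
Links outside the backbone join positions that differ by at most one. For any $s$, only $O(\log n)$ backbone links join a position at most $s$ to a larger one. Indeed, the parent end of such a link has leaves on both sides of $s$, and each depth has at most one such node.

Assume $T\le(M-1)/2$. We maintain the following invariant. After $t$ rounds, Alice knows the states of all nodes with position at most $M-1-t$, and Bob knows those with position at least $1+t$. Locality gives this for $t=0$.

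To simulate round $t+1$, Alice lacks only the messages from positions at least $M-t$ to positions at most $M-2-t$. These travel on $O(\log n)$ backbone links. Bob knows their senders because $M-t\ge1+t$, and he forwards the messages. Alice does the same for him.

After $T$ rounds every node is known to one of the players, so one more bit reveals whether a flag was raised. They have exchanged $O(TB\log n)+1$ bits. By Fact~\ref{ghd},
\[
T=\Omega\big(p^2/(B\log^8n)\big)=\Omega(T^\star).
\]
If instead $T>(M-1)/2$, the same bound holds, because $p^3\le8nKB$ implies $M\ge p^2/(8B)$.
\end{IEEEproof}

In the next two statements, a \emph{standard family} is a set of instances on one fixed network with $\Theta(n)$ nodes, degree at most five and diameter $O(\log n)$. All input numbers have $O(\log n)$ bits. The Hessian at the starting multipliers is positive definite with condition number $n^{O(1)}$. Implied constants may depend on $\alpha$.

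\begin{proposition}\label{newton}
Fix $\alpha>0$. For large $n$, $2\le K\le n$ and $B\ge K$, there is a standard family with $K$ flows and $\beta\equiv0$ that has the following property. Suppose an algorithm is given the multipliers and the arrivals of one slot, and outputs $\hat d$ with
\[
\|\hat d-d\|\le(1-n^{-\alpha})\|d\|,\qquad d=-H^{-1}g,
\]
with probability at least $3/4$ on each instance. Then it needs $\Omega(T^\star)$ rounds.
\end{proposition}

\begin{IEEEproof}
Use Proposition~\ref{realize}(a) with slot arrivals $\eta^{-1}e$. Then $H=H_F$ and $g=g_0-\eta^{-1}e$, where the vector of net outflows satisfies $\|g_0\|\lesssim1$. Thus
\[
d=\eta^{-1}H^{-1}e-H^{-1}g_0,\qquad\|H^{-1}g_0\|\lesssim\eta^{-2}.
\]
For any positive definite $H$,
\begin{equation}\label{sandwich}
R\le\|H^{-1}e\|\le\sqrt{R\,\|H^{-1}\|}.
\end{equation}
So when \eqref{Rgap} holds and $\gamma$ is large, $\|d\|\lesssim\eta^{-2}$ for a near pair and $\|d\|\gtrsim\eta^{-3}$ for a far pair.

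A correct output has $n^{-\alpha}\|d\|\le\|\hat d\|\le2\|d\|$, and it has $O(n^2)$ coordinates. Let a node raise its flag if one of its coordinates exceeds $\eta^{-5/2}$ in modulus. For $\gamma$ large in terms of $\alpha$, this test is right with probability at least $0.95\cdot3/4>2/3$. Proposition~\ref{simulate} applies.
\end{IEEEproof}

The output $\hat d=0$ has relative error $1$ and needs no communication. By Proposition~\ref{newton}, no series expansion, matrix splitting or other procedure guarantees noticeably more in $o(T^\star)$ rounds. The next result rules out avoiding the Newton direction altogether.

\begin{proposition}\label{progress}
Fix $\alpha>0$. For large $n$, $2\le K\le n$ and $B\ge K$, there is a standard family with $K$ flows, flow-dependent $\beta_{ij}^k\le0$, and constant arrivals that remain feasible when doubled. One exact Newton step leads from the starting point $\lambda^0$ to the dual optimum $\lambda^*$. Let $r^*$ be the optimal routes, and consider the three errors
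\[
h(\lambda)-h(\lambda^*),\qquad\|\lambda-\lambda^*\|,\qquad\|r-r^*\|.
\]
Fix any one of them. An algorithm that reduces it to at most $1-n^{-\alpha}$ times its value at $(\lambda^0,r(\lambda^0))$, with probability at least $3/4$ on each instance, needs $\Omega(T^\star)$ rounds.
\end{proposition}

\begin{IEEEproof}
Use Proposition~\ref{realize}(b) with arrivals $a=\bar a+\tau e$, where $\tau=\eta^3$. The entries of $2a$ are at most $6$, so $2a$ is feasible. For $\|\delta\|_\infty\le1/8$,
\begin{equation}\label{quad}
h(\lambda^0+\delta)-h(\lambda^0)=-\tau e^T\delta+\tfrac12\delta^TH\delta .
\end{equation}
The right side is minimized by the Newton direction $d=\tau H^{-1}e$, where it equals $-\tau^2R/2$. It is nonpositive on an ellipsoid, on which $\delta^TH\delta\le4\tau^2R$ and hence
\begin{equation}\label{ellipsoid}
\|\delta\|\le2\tau\sqrt{R\,\|H^{-1}\|}\lesssim\eta .
\end{equation}
For large $\gamma$ the ellipsoid lies in the interior of the box. By convexity it is the entire set on which $h(\lambda^0+\delta)\le h(\lambda^0)$. Therefore $\lambda^*=\lambda^0+d$. This point is positive and has zero gradient, so $r^*=r(\lambda^*)$.

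Let $\lambda^0+\hat\delta$ be a correct output for the first or second error. We claim that
\begin{equation}\label{move}
\tfrac12n^{-\alpha}\tau R\le\|\hat\delta\|\le2\tau\sqrt{R\,\|H^{-1}\|}.
\end{equation}
For the first error, the upper bound is \eqref{ellipsoid}. The lower bound holds because $h$ decreases by at least $n^{-\alpha}\tau^2R/2$ and, by \eqref{quad}, by at most $\tau e^T\hat\delta$. For the second error, combine $n^{-\alpha}\|d\|\le\|\hat\delta\|\le2\|d\|$ with \eqref{sandwich}.

By \eqref{move} and Proposition~\ref{gap}, $\|\hat\delta\|\lesssim\tau\eta^{-1}$ for a near pair and $\|\hat\delta\|\gtrsim n^{-\alpha}\tau\eta^{-2}$ for a far pair. Let a node raise its flag if one of its multipliers has moved by more than $\tau\eta^{-3/2}$.

For the third error, \eqref{hess} gives $\|r^*-r(\lambda^0)\|=\tau\sqrt R$. A correct output thus moves the routes by a distance between $n^{-\alpha}\tau\sqrt R$ and $2\tau\sqrt R$. This is $\lesssim\tau$ for a near pair and $\gtrsim n^{-\alpha}\tau\eta^{-1}$ for a far pair. Let a node raise its flag if one of its outgoing rates has moved by more than $\tau\eta^{-1/2}$.

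For $\gamma$ large in terms of $\alpha$, each test is right with probability at least $0.95\cdot3/4$, and Proposition~\ref{simulate} applies.
\end{IEEEproof}

Since $R\ge1/\|H\|\ge1/10$, the initial route error is at least $\tau/4$. So the same bound holds for computing the optimal routes from scratch to within $n^{-C}$, for a suitable constant $C$.

\section{Comparison with Upper Bounds}\label{upper}

Two upper bounds put \eqref{Tstar} in context. The second uses \cite[Theorem 1]{FGLPSY}. For the Laplacian $\mathcal L$ of the network with polynomially bounded weights, that theorem computes $x$ with $\|x-\mathcal L^\dagger b\|_{\mathcal L}\le\epsilon\|b\|_{\mathcal L}$, with high probability. It uses $n^{o(1)}(\sqrt n+D)\log(1/\epsilon)$ rounds of $O(\log n)$-bit messages.

\begin{proposition}\label{algs}
Consider a network with $n$ nodes, bounded degree, diameter $D$ and input numbers of $O(\log n)$ bits.
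\begin{enumerate}
\item[(a)] If $B\ge K$, every node can learn the entire instance in $O((nK/B+D)\log n)$ rounds.
\item[(b)] Suppose \eqref{hess} holds at the given multipliers, $H$ is positive definite, and no saturated direction carries two active flows. With $B=\Theta(K\log n)$, the Newton direction can be found with high probability, to any fixed inverse polynomial relative error, in $n^{o(1)}(\sqrt n+D)$ rounds.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) The input of a node has $O(K\log n)$ bits, so a link carries $\lceil B/K\rceil$ inputs in $O(\log n)$ rounds. Pipeline all inputs up and down a breadth first tree.

(b) By \eqref{proj}, $H$ splits into one block per flow. Block $k$ is a Laplacian $\mathcal L_k$ with weights in $\{0,1,2\}$, with the row and column of $o_k$ removed. Definiteness makes the graph of $\mathcal L_k$ connected and spanning, so its nonzero eigenvalues are at least $n^{-2}$.

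Add weight $n^{-C}$ to every link of the network. The new Laplacian has diameter $D$ and lies between $\mathcal L_k$ and $(1+n^{3-C})\mathcal L_k$. Complete $-g^k$ at $o_k$ so that it sums to zero, run the cited solver, and subtract the value at $o_k$ from the result. The first and last operations take $O(D)$ rounds. A large $C$ and a small inverse polynomial $\epsilon$ give the required accuracy. Run the $K$ computations in parallel.
\end{IEEEproof}

\begin{corollary}\label{sizes}
For $2\le K\le n$, the tasks of Propositions~\ref{newton} and~\ref{progress} have the following round complexity on the families constructed above.
\[
\begin{array}{lll}
\text{Message size }B&\text{Flows}&\text{Rounds}\\ \hline\\[-8pt]
\Theta(K\log n)&\text{any }K&\tilde\Omega(n^{2/3}K^{1/3})\\
\Theta(K\log n)&K=\Theta(n)&\tilde\Theta(n)\\
\Theta(K^2\log n)&K\le n^{1/3}&\tilde\Omega(n^{2/3})\\
\Theta(K^2\log n)&K\ge n^{1/3}&\tilde\Theta(n/K)\\
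\sqrt{nK}\le B\le nK&\text{any }K&\tilde\Theta(nK/B)
\end{array}
\]
\end{corollary}

\begin{IEEEproof}
Substitute $B$ in \eqref{Tstar}. For the upper bounds use Proposition~\ref{algs}(a) with $D=O(\log n)$.
\end{IEEEproof}

The first row, compared with Proposition~\ref{algs}(b), identifies the source of the difficulty. When flows do not share saturated links, as is always the case for one flow, a Newton direction takes $n^{1/2+o(1)}$ rounds at logarithmic diameter. The coupling term $\1_\A\1_\A^T/|\A|$ raises the cost to $\tilde\Omega(n^{2/3}K^{1/3})$. The fourth row concerns the message size of ABP. There the network-wide exchange that ABP was designed to avoid is optimal up to polylogarithmic factors.

\section{Conclusion}

We have shown that block sparsity and a small diameter do not make the Newton step of accelerated backpressure cheap to approximate. With bounded messages, two flows already need polynomially more rounds than one. For messages of at least $\sqrt{nK}$ bits, no algorithm is substantially faster on our networks than broadcasting the instance.

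These are worst case bounds on optimization error. They do not bound queue lengths, and they are compatible with the gains observed on a small network in \cite{ABP}. Two questions remain. For $B<\sqrt{nK}$, the complexity over all bounded degree networks of logarithmic diameter lies between \eqref{Tstar} and $\tilde O(nK/B)$, and we do not know where. We also do not know whether Proposition~\ref{progress}, with its full dependence on $K$, holds when all flows have the same link costs.

\end{document}
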